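# The Price of Non-Adaptive Noise Augmentation in Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PANDA procedure of Li and Liu (2022) regularizes a generalized linear model by appending noisy rows to the data. It refits the model many times because the rows depend on the current estimate. We determine what is lost when the model is fitted once, on rows chosen without looking at the responses. The setting is logistic regression with no intercept and a well-conditioned $n\times p$ design, $p\le n$. The coefficient vector lies in the unit ball and has a bounded number of non-zero entries, and the loss is squared error truncated at 1. Over all noise distributions with $N\ge p$ rows of weight at least $1/m$, the minimax risk is of order
$$\frac{\log p}{n}+\min\Big\{\frac{p^{1/3}}{m^{2/3}\,n},\ \frac1{\sqrt{n\log N}}+\frac1p\Big\}.$$
For $p\asymp n$ and unit weights, the risk is therefore of order $n^{-2/3}$ for every $N$ between $p$ and $\exp(n^{1/3})$, and the lasso rate requires $\log N\gtrsim n/\log^2n$. In contrast, for one non-zero coefficient and a design with entries $\pm1$, two fits with at most $p$ added rows each attain the lasso rate. For growing sparsity $s$ with $s^2\le\min(p,n/p)$ and $p\le N\le\exp(n^{1/3})$, the risk with unit weights is of order $s^{2/3}p^{1/3}/n$.

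**keywords**: noise augmentation, adaptivity, minimax lower bound, data augmentation prior, synthetic data, sparse logistic regression

## 1 Introduction

Appending artificial observations is an old way to regularize a generalized linear model (GLM) with ordinary fitting software. Examples are conditional means priors (Bedrick et al., 1996), log-$F$ priors (Greenland, 2007; Greenland and Mansournia, 2015), and catalytic priors (Huang et al., 2020). Li and Huang (2026) show that weighted synthetic data attain the rate $\min(p/n,1)$, which is minimax without sparsity. With $s$ non-zero coefficients, the lasso attains the faster rate $s\log p/n$ (van de Geer, 2008). Li and Liu (2022) obtain sparsity penalties through augmentation. Their procedure, PANDA, draws $n_e$ rows from a noise generating distribution (NGD) that depends on the latest estimate, refits, and averages over $m$ iterations.

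The repeated fitting is the cost of PANDA, and Li and Liu report that it runs much longer than dedicated solvers. The largest possible improvement would be a single fit with an NGD fixed in advance. In linear regression this gives an affine estimator, and such estimators cannot exploit sparsity (Donoho and Johnstone, 1994). Logistic regression is less clear. Li and Liu observe in their Sec 2.3 that, with few rows, the realized logistic penalty grows more slowly than the targeted one. The reason is that the loss of a logistic row has linear tails, as the lasso penalty does. This suggests that well-chosen rows might replace adaptivity.

We determine how far they can, for well-conditioned designs with $p\le n$, no intercept, coefficients in the unit ball, and bounded $s$. *One fit does exploit sparsity*: $p$ rows of unit weight give risk $O(p^{1/3}/n)$. *This rate is optimal over all NGDs* with at most $\exp(n^{1/3})$ rows of unit weight, and with any number of such rows if $n\ge p^{4/3}$. *Exponentially many rows can improve on it* when $n$ is smaller, and we find the order of the risk for every $N\ge p$. *Rows and averaging are far from interchangeable*: when $p\asymp n$, weights of about $p^{-1/2}$ achieve what otherwise takes $\exp(p^{1-o(1)})$ rows. We also extend the cube-root rate to a range of growing $s$.

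Two earlier lower bounds are closest to ours. Ghosh et al. (2026) show that rotation-invariant algorithms are suboptimal in sparse logistic regression. Our rows need no invariance, and they beat the rate $p/n$. Bellec (2018) bounds the error of semi-norm penalized least squares by setting the need to suppress noise against the bias at a large signal. Our proof starts from the same tension. Convexity alone cannot give our bound, since the lasso is convex, so the proof must use the form and the number of the rows.

Sec 2 defines the problem and gives three constructions. Sec 3 states the lower bound and the minimax rates, Sec 4 works out an example, and Sec 5 discusses what remains open. All proofs are in the supplementary materials.

## 2 Methodology

### 2.1 Non-Adaptive Augmentation Scheme and Its Risk

Let $B(t)=\log(1+e^t)$ and $\sigma=B'$. The design $X$ is a fixed $n\times p$ matrix with rows $x_i^T$, where $p\ge2$. The responses $y_i\sim\mathrm{Bern}(\sigma(x_i^T\theta))$ are independent, and
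$$\theta\in\Theta_s=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le1\},\qquad 1\le s\le p.$$
Here $\|\cdot\|$ is the Euclidean norm, and $u_1,\dots,u_p$ will denote the standard basis. The negative log-likelihood is $l(\eta)=A(\eta)-\langle X^Ty,\eta\rangle$, with $A(\eta)=\sum_iB(x_i^T\eta)$.

We assume throughout that the design is well conditioned:
$$X^TX\preceq KnI,\qquad \nabla^2A(\eta)\succeq (n/K)I\quad\text{for }\|\eta\|\le3.\tag{1}$$
This forces $p\le n$. It holds with high probability for independent standard Gaussian or random sign entries when $p/n$ is below a small constant (Sec S.1). Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $K$.

**Definition 1 (non-adaptive augmentation).** Let $m\ge1$. An $(N,m)$-augmentation is a random list of at most $N$ rows $\mathbf e_i\in\mathbb R^p$, with responses $z_i\in[0,1]$ and weights $w_i\ge1/m$. The list is independent of $y$. Its joint distribution is otherwise arbitrary and may depend on $X$ and $s$. The estimate $\hat\theta$ minimizes the augmented loss $l+P$, where
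$$P(\eta)=\sum_iw_i\big\{B(\mathbf e_i^T\eta)-z_i\,\mathbf e_i^T\eta\big\}.\tag{2}$$

An ordinary logistic fit on augmented data has $m=1$. Minimizing the average of $m$ augmented losses, each with $n_e$ rows from a fixed NGD, corresponds to $N=mn_e$ and $w_i=1/m$.

We use the loss $L(\hat\theta,\theta)=\min\{1,\|\hat\theta-\theta\|^2\}$, with $L=1$ if no minimizer exists. The truncation keeps rare separated samples from driving the results. The quantity of interest is
$$R_s(N,m)=\inf_{(N,m)\text{-augmentations}}\ \sup_{\theta\in\Theta_s}\mathrm E\,L(\hat\theta,\theta),$$
where the expectation covers both $y$ and the added rows.

### 2.2 Regularization Effects of a Single Fit

The first construction has one row per coefficient: $\mathbf e_j=2m\lambda u_j$, $z_j=1/2$ and $w_j=1/m$. Up to a constant, Eqn (2) becomes
$$P(\eta)=m^{-1}\sum_j\log\cosh(m\lambda\eta_j).\tag{3}$$
These are the rescaled log-$F$ prior records of Greenland (2007). We use them at a scale that grows with $n$ and $p$.

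**Proposition 1 (risk with one row per coefficient).** For $\lambda^2=n\{(p/(sm^2))^{1/3}+C\log p\}$ with $C$ large enough,
$$\sup_{\theta\in\Theta_s}\mathrm E\,L(\hat\theta,\theta)\le C\Big(\frac{s^{2/3}p^{1/3}}{m^{2/3}\,n}+\frac{s\log p}n\Big).$$

Sec S.2 contains the proof. The penalty in Eqn (3) has limiting slope $\lambda$ and curvature $m\lambda^2$ at zero. The slope causes a squared bias of $s\lambda^2/n^2$, while the curvature leaves a variance of $pn/(m\lambda^2)^2$. Balancing the two gives the cube root.

The second construction separates slope from curvature. It gives up a few random coefficients and uses them as auxiliary variables, as in the usual epigraph form of a norm penalty.

> **Algorithm 1 (block augmentation).**
> **Input:** integers $2\le b\le p$ and $k\ge1$; scales $\lambda,M>0$.
> 1. Partition $\{1,\dots,p\}$ into blocks with sizes in $[b,2b)$.
> 2. In each block $G$, draw a *pivot* $j_G$ uniformly. Split $G'=G\setminus\{j_G\}$ into at most $k$ *cells*, each of size at most $\lceil2b/k\rceil$.
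> 3. Choose a set $\mathcal A_G\subset\{\pm1\}^{G'}$ as in Lemma S.2. Pad its elements with zeros to length $p$.
> 4. For each $G$, append the row $\lambda Mu_{j_G}$ and the rows $M(\alpha-Mu_{j_G})$, $\alpha\in\mathcal A_G$. Give all of them response 0 and weight 1.
>
> **Output:** the maximum likelihood estimate on the augmented data.

**Proposition 2 (risk with block augmentation).** Let $N\ge p^{2s+6}$. For suitable inputs that do not depend on $y$, Algorithm 1 appends at most $N$ rows and satisfies
$$\sup_{\theta\in\Theta_s}\mathrm E\,L(\hat\theta,\theta)\le C\Big(\sqrt{\frac s{n\log N}}+\frac1p+\frac{s\log p}n\Big).$$

The inputs are specified with the proof in Sec S.3.

**Remark 1 (role of the pivots).** The pivot coefficients are estimated as nearly zero, which costs at most $1/b$ in expected squared error. Larger blocks lower this cost but need more rows to approximate the $l_1$ norm. Algorithm 1 serves to show that our lower bound is sharp and is not meant for practical use.

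### 2.3 Regularization Effect of Two Fits

One round of adaptivity already changes the rate. Append the rows $Mu_1,\dots,Mu_p$, with response $1/2$ and weight 1, and fit the model. Then delete the row of the coefficient with the largest absolute estimate and fit again.

**Proposition 3 (risk with two fits).** If $X$ has entries $\pm1$ and $M$ is large enough, the second estimate has risk at most $C\log p/n$ on $\Theta_1$.

See Sec S.4 for the proof.

## 3 Theoretical Properties

### 3.1 Lower Bound for All Noise Generating Distributions

**Theorem 1 (lower bound for a single fit).** Assume Eqn (1) and $s^2\le\min(p,n/p)$. For all $N\ge2$ and $m\ge1$,
$$R_s(N,m)\ge c\,\frac{s\log p}n+c\min\Big\{\frac{s^{2/3}p^{1/3}}{m^{2/3}\,n},\ \frac1{\sqrt{n\log N}}+\frac1{sp}\Big\}.$$

The proof occupies Sec S.5. If $\hat\theta$ is accurate, then $\nabla P(\hat\theta)$ must cancel the score noise in nearly all $p$ directions. A row can contribute in two ways. It can use the curvature of its loss, which forces a slope and hence a bias, as in Proposition 1. It can also act as a one-sided constraint that the estimates for both signs of a coefficient satisfy. Such constraints need directions in which the estimate is wrong, as in Proposition 2. The proof assigns every row to one of these two types and bounds the total contribution of each.

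### 3.2 Minimax Risk

**Theorem 2 (minimax risk of non-adaptive augmentation).** Assume Eqn (1), and let $N\ge p$ and $m\ge1$.

1) For fixed $s$, with constants that depend only on $K$ and $s$,
$$R_s(N,m)\asymp\frac{\log p}n+\min\Big\{\frac{p^{1/3}}{m^{2/3}\,n},\ \frac1{\sqrt{n\log N}}+\frac1p\Big\}.\tag{4}$$

2) If $s^2\le\min(p,n/p)$ and $N\le\exp(n^{1/3})$, then, with constants that depend only on $K$,
$$R_s(N,m)\asymp\frac{s\log p}n+\frac{s^{2/3}p^{1/3}}{m^{2/3}\,n}.$$

Sec S.6 derives this from the preceding results. For fixed $s$, no NGD improves on the better of the two constructions by more than a constant factor.

### 3.3 $N$ vs. $m$

For adaptive noise, Li and Liu treat a large $n_e$ and a large $m$ as two routes to the same regularization. Comparing each term of Eqn (4) with $\log p/n$ shows how much the routes differ without adaptivity.

**Corollary 1 (when one fit attains the lasso rate).** Consider a sequence of problems that satisfy Eqn (1), with $s$ and $K$ fixed and $N\ge p$. Then $R_s(N,m)=O(\log p/n)$ if and only if there is a $c>0$ such that each problem satisfies at least one of the following:

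1) $m\ge c\sqrt p/\log^{3/2}p$;

2) $\log N\ge cn/\log^2p$ and $p\log p\ge cn$.

In particular, if $n\gg p\log p$ and $p\to\infty$, no number of rows of unit weight attains the lasso rate.

## 4 Example

Take $s=1$, $p\asymp n$, and a design with entries $\pm1$ that satisfies Eqn (1). Table 1 lists the rates from Eqn (4) and Proposition 3. Its third and last lines show an exponential gap between one fit and two in the number of rows needed.

**Table 1.** Order of the best worst-case risk.

| fits | added rows per fit | smallest weight | risk |
|---|---|---|---|
| 1 | from $p$ to $\exp(n^{1/3})$ | 1 | $n^{-2/3}$ |
| 1 | $\exp(n^a)$, $1/3\le a<1$ | 1 | $n^{-(1+a)/2}$ |
| 1 | $\exp(n/\log^2n)$ | 1 | $\log n/n$ |
| 1 | $p$ | $n^{-a}$, $0\le a<1/2$ | $n^{-2(1+a)/3}$ |
| 1 | $p$ | $n^{-1/2}$ | $\log n/n$ |
| 2 | at most $p$ | 1 | $\log n/n$ |

## 5 Discussion

In the setting studied here, the adaptivity of PANDA can be removed only at a price. A single fit must accept a slower rate, use small weights, or use exponentially many rows, and the last option is available only when $n=O(p\log p)$. The lower bound applies to every regularizer of the form (2) that is chosen independently of the responses. This includes log-$F$ priors and synthetic data from an independent source.

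The results concern expected loss, one fit, and added rows. They do not cover added columns or averages of the minimizers of several fits. They also exclude rows that depend on $\bar y$, which PANDA uses to handle an intercept. For growing $s$, the terms involving $N$ in Theorem 1 and Proposition 2 differ by powers of $s$. Closing that gap, and treating $p>n$ and other GLMs, are open problems.

---

# Supplementary Materials

## S.1 Preliminaries

Let $\theta\in\Theta_s$ be the true vector, and let $\xi=X^Ty-\nabla A(\theta)$ be the score. Eqn (1) and Hoeffding's lemma give
$$\mathrm E\xi=0,\qquad\mathrm{Cov}(\xi)=\nabla^2A(\theta)\succeq (n/K)I,\qquad\mathrm E\exp\langle a,\xi\rangle\le\exp(Kn\|a\|^2/8).\tag{S1}$$
Standard sub-Gaussian bounds then give $\mathrm E\|\xi\|_\infty^2\le Cn\log p$, and $\Pr\{\|\xi_J\|^2>Cn(|J|+t)\}\le e^{-t}$ for every index set $J$ and $t>0$.

The map $\nabla A$ is monotone and $Cn$-Lipschitz. When $\hat\theta$ exists, put $\zeta=\nabla A(\theta)-\nabla A(\hat\theta)$. Stationarity gives
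$$\nabla P(\hat\theta)=\xi+\zeta,\qquad\|\zeta\|\le Cn\|\hat\theta-\theta\|,\qquad\langle\zeta,\hat\theta-\theta\rangle\le0.\tag{S2}$$

**Lemma S.1.** Let $Q$ be a closed proper convex function, let $g\in\partial Q(\tilde\theta)$, and let $\hat\theta$ be the estimate that minimizes $l+Q$. Then $L(\hat\theta,\theta)\le C\delta^2$, where
$$\delta^2=\|\tilde\theta-\theta\|^2+\|g-\xi\|^2/n^2.$$

**Proof.** The vector $\gamma=\nabla A(\tilde\theta)-\nabla A(\theta)+g-\xi$ is a subgradient of $l+Q$ at $\tilde\theta$, and $\|\gamma\|\le Cn\delta$. Since $L\le1$, we may assume $\delta\le1$ and $2K\|\gamma\|<n$. At distance $t\le1$ from $\tilde\theta$, Eqn (1) shows that $l+Q$ exceeds its value at $\tilde\theta$ by at least $nt^2/(2K)-\|\gamma\|t$. By convexity, the minimizer exists and lies within $2K\|\gamma\|/n$ of $\tilde\theta$. ∎

*Random designs.* Let $x$ have independent standard Gaussian or random sign entries, and let $\|v\|=1$. Then $\mathrm E\langle x,v\rangle^4\le3$, so the Paley–Zygmund inequality and symmetry give
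$$\Pr\{\langle x,v\rangle\ge1/2\}\ge3/32>1/11.\tag{S3}$$
Suppose $X$ has independent rows of this kind and $p/n$ is small. The operator norm bound and the uniform law of large numbers for half-spaces (Vershynin, 2018, Chapters 4 and 8) give two facts with probability tending to 1. First, $X^TX\preceq CnI$. Second, every unit $v$ has $x_i^Tv\ge1/2$ for at least $n/16$ rows. By the first, if $\|\eta\|\le3$ then at most $n/32$ rows have $|x_i^T\eta|>C'$, for a large constant $C'$. Hence $v^T\nabla^2A(\eta)v\ge nB''(C')/128$, and Eqn (1) holds.

## S.2 Proof of Proposition 1

Let $S$ be the support of $\theta$. By Eqn (3), $\partial_jP(\eta)=\lambda\tanh(m\lambda\eta_j)$. If $j\notin S$ and $|\xi_j|\le\lambda/2$, choose $\tilde\theta_j$ so that this derivative equals $\xi_j$. Then $|\tilde\theta_j|\le2|\xi_j|/(m\lambda^2)$. For all other $j$, put $\tilde\theta_j=\theta_j$.

Apply Lemma S.1 with $Q=P$ and $g=\nabla P(\tilde\theta)$, noting that $|g_j|\le\lambda$ on $S$. With Eqn (S1), this gives
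$$\mathrm EL\le C\Big(\frac{pn}{m^2\lambda^4}+\frac{s(\lambda^2+n)}{n^2}+\frac pn\,e^{-c\lambda^2/n}\Big).$$
Substituting the stated $\lambda$ completes the proof. ∎

## S.3 Proof of Proposition 2

The next lemma is a simple form of the fact that random sign vectors span a large polytope (Litvak et al., 2005). The index $J$ runs over the cells of $G'$.

**Lemma S.2.** There is a set $\mathcal A_G\subset\{\pm1\}^{G'}$ of size at most $p^{s+2}11^k$ such that $\Gamma_G(\eta)=\max_{\alpha\in\mathcal A_G}\langle\alpha,\eta_{G'}\rangle$ satisfies
$$\|\eta_{G'\cap S}\|_1+\tfrac12\sum_J\|\eta_{J\setminus S}\|\le\Gamma_G(\eta)\le\|\eta_{G'}\|_1\tag{S4}$$
for all $\eta$ and all index sets $S$ with $|S|\le s$.

**Proof.** For each $\eta$, consider the half-space $\{\alpha:\langle\alpha,\eta_{G'}\rangle\ge\frac12\sum_J\|\eta_J\|\}$. By Eqn (S3) and independence across cells, it contains at least a fraction $11^{-k}$ of the sign vectors. Half-spaces in $\mathbb R^{G'}$ have VC dimension at most $p$, so by Sauer's lemma they cut out at most $2^{p^2}$ sets of sign vectors.

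A sample of $p^211^k$ uniform sign vectors misses any one of our half-spaces with probability at most $e^{-p^2}$. Hence some sample meets them all. Let $\mathcal A_G$ consist of all sign vectors that differ from a member of this sample in at most $s$ entries.

For the left inequality, use the half-space of the vector obtained from $\eta$ by zeroing $S$, and then match the signs of $\eta$ on $S$. The right inequality is immediate. ∎

*The limit $M\to\infty$.* Let $Q(\eta)=\sum_GB(\lambda\Gamma_G(\eta))$ if $\eta$ vanishes on the pivots, and $Q(\eta)=\infty$ otherwise. By Eqn (S4), $Q$ is coercive, so $l+Q$ has a unique minimizer.

Write the augmented loss as a function $F_M$ of the non-pivot coordinates $\eta'$ and of $t_G=M\eta_{j_G}$:
$$F_M(\eta',t)=l(\eta',t/M)+\sum_GB(\lambda t_G)+\sum_G\sum_{\alpha\in\mathcal A_G}B\big(M(\langle\alpha,\eta'\rangle-t_G)\big).$$
The first two terms converge locally uniformly to $F(\eta',t)=l(\eta',0)+\sum_GB(\lambda t_G)$. The last term is non-negative. It tends to 0 in the interior of the cone $\mathcal C=\{t_G\ge\Gamma_G(\eta')\text{ for all }G\}$, and to $\infty$ locally uniformly outside $\mathcal C$.

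The function $F$ has a unique minimizer on $\mathcal C$, whose $\eta'$ part is that of the minimizer of $l+Q$. Take any sphere centered at this point. For large $M$, the function $F_M$ is larger everywhere on the sphere than at some interior point of $\mathcal C$ near the center. By convexity, $F_M$ has its minimizer inside the sphere.

The estimate therefore converges to the minimizer of $l+Q$. There are finitely many values of $y$ and of the pivots, so some finite $M$ gives a risk within $1/n$ of the limiting risk, for all $\theta$.

*The limiting risk.* Let $\tilde\theta$ be $\theta$ with its pivot entries set to zero, and let $S$ be its support. Then $\mathrm E\|\tilde\theta-\theta\|^2\le1/b$.

By Eqn (S4), a vector on $G'$ is a subgradient of $\Gamma_G$ at $\tilde\theta$ if it equals $\mathrm{sgn}(\tilde\theta)$ on $S$ and has norm at most $1/2$ on each $J\setminus S$. The chain rule multiplies it by $\lambda\sigma(\lambda\Gamma_G(\tilde\theta))\in[\lambda/2,\lambda]$. Subgradients of $Q$ are unrestricted on the pivots. We can therefore choose $g\in\partial Q(\tilde\theta)$ such that:

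- $|g_j|\le\lambda$ on $S$;
- $g=\xi$ on the pivots and on each $J\setminus S$ with $\|\xi_J\|\le\lambda/4$;
- $g=0$ elsewhere.

Take $\lambda^2=Cn(b/k+\log p)$ with $C$ large. The tail bound after Eqn (S1) gives
$$\mathrm E\big[\|\xi_J\|^2\,1\{\|\xi_J\|>\lambda/4\}\big]\le C\lambda^2/p.$$
There are at most $p$ cells, so $\mathrm E\|g-\xi\|^2\le Cs\lambda^2$. Lemma S.1 now gives
$$\mathrm EL\le C\Big(\frac1b+\frac{sb}{nk}+\frac{s\log p}n\Big).$$
Choose $k=\lfloor\log N/(2\log11)\rfloor\ge1$ and $b=\min\{p,\lceil\sqrt{nk/s}\rceil+1\}$. This gives the stated risk with at most $p^{s+3}11^k\le N$ rows. ∎

## S.4 Proof of Proposition 3

Write $\theta=tu_*$, where $*$ is an index, and let $X_j$ be the $j$th column of $X$. The first estimate satisfies
$$(M/2)\tanh(M\hat\theta_j/2)=X_j^T\{y-\sigma(X\hat\theta)\}.$$
The right side is at most $n$ in absolute value, so $\hat\theta\to0$ as $M\to\infty$. There are finitely many values of $y$. Hence, for large $M$, the selected index $\hat\jmath$ maximizes the absolute value of
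$$X_j^T(y-\tfrac12\mathbf 1)=\xi_j+\tfrac12\tanh(t/2)\,X_j^TX_*.$$
Eqn (1) at $\eta=0$ gives $|X_j^TX_*|\le(1-4/K)n$ for $j\ne*$, while $X_*^TX_*=n$. Thus $\hat\jmath\ne*$ implies $|t|\le C\|\xi\|_\infty/n$.

For the second fit, put $\tilde\theta_{\hat\jmath}=\theta_{\hat\jmath}$, and define the other entries by $(M/2)\tanh(M\tilde\theta_j/2)=\xi_j$. These entries are $O(n/M^2)$. Lemma S.1 gives $L\le C(\|\xi\|_\infty^2/n^2+pn^2/M^4)$. Taking expectations proves the claim. ∎

## S.5 Proof of Theorem 1

We need two elementary lemmas. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli distributions, and put
$$\psi_q(t)=\mathrm{kl}\big(q,\sigma(\mathrm{logit}\,q+t)\big)=\log(1-q+qe^t)-qt.$$

**Lemma S.3.** For $0<q\le1/2$ and all real $t$,
$$q\,(-1-t)_+\le C\psi_q(t),\qquad q\max(t,-1)^2\le C\{\psi_q(t)+\psi_q(t)^2\}.$$

**Proof.** Let $t_0=1+\log(1/q)$. On $[-1,t_0]$,
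$$\psi_q''(t)=\frac{q(1-q)e^t}{(1-q+qe^t)^2}\ge\frac q{2e(1+e)^2}.$$
Since $\psi_q(0)=\psi_q'(0)=0$, we get $\psi_q(t)\ge cqt^2$ on this interval. For $t<-1$, convexity gives $\psi_q(t)\ge|t|\psi_q(-1)\ge cq|t|$. For $t>t_0$, we have $\psi_q'(t)\ge e/(1+e)-1/2>1/5$, so $\psi_q(t)\ge cqt_0^2+(t-t_0)/5$. Both inequalities follow in each range. ∎

The second lemma uses the trace argument behind the bound of Welch (1974).

**Lemma S.4.** Let $0\preceq T\preceq I$. If the vectors $h_i$ have non-negative entries and $h_i^TTh_i\ge\|h_i\|^2/4$, then
$$\sum_i\|h_i\|\le4\sqrt{\mathrm{tr}\,T}\ \Big\|\sum_ih_i\Big\|.$$

**Proof.** Discard zero vectors and let $H=\sum_ih_ih_i^T/\|h_i\|$. Since $0\le\langle h_i,h_k\rangle\le\|h_i\|\|h_k\|$,
$$\|H\|_F^2=\sum_{i,k}\frac{\langle h_i,h_k\rangle^2}{\|h_i\|\|h_k\|}\le\Big\|\sum_ih_i\Big\|^2.$$
Also, $\frac14\sum_i\|h_i\|\le\mathrm{tr}(HT)\le\|H\|_F\sqrt{\mathrm{tr}\,T}$. ∎

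Consider an $(N,m)$-augmentation with worst-case risk $\epsilon^2$. The usual minimax bound for all estimators gives
$$\epsilon^2\ge cs\log p/n.\tag{S5}$$
Indeed, the divergence between the distributions of $y$ at $\theta$ and $\theta'$ is at most $Kn\|\theta-\theta'\|^2/8$. Since $s\le\sqrt p$, Fano's inequality applies to a packing of $s$-sparse vectors with squared norm $cs\log p/n\le1$, as in Raskutti et al. (2011). For bounded $p$, two points suffice.

Put $r_*=s^{2/3}p^{1/3}m^{-2/3}/n$, and suppose that $\epsilon^2\le c_0r_*$. The small constant $c_0$ is chosen last, and no other constant depends on it. It suffices to prove
$$\epsilon^2\ge c/(sp)\qquad\text{and}\qquad\epsilon^2\ge c/\sqrt{n\log N}.\tag{S6}$$
Write $\bar\beta=n\epsilon/s$. From $r_*\le p/n\le s^{-2}$ and Eqn (S5),
$$n\epsilon\le\sqrt{c_0np},\qquad\sqrt{np}\le n/s,\qquad s\epsilon^2\le c_0,\qquad\bar\beta\ge c\sqrt{n\log p/s}\ge c.\tag{S7}$$

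### S.5.1 A base point and its neighbors

Let $\tau=1/(2\sqrt s)$ and $\mathcal W=\{\pm u_1,\dots,\pm u_p\}$. Draw $\theta^0$ uniformly from the vectors with exactly $s-1$ non-zero entries, each equal to $\pm\tau$. Its neighbors $\theta^\omega=\theta^0+\tau\omega$, $\omega\in\mathcal W$, lie in $\Theta_s$. Let $\mathcal W_0$ consist of the $2(s-1)$ elements of $\mathcal W$ on the support of $\theta^0$.

For fixed added rows, let $\rho(\theta)^2$ be the risk at $\theta$, and write $\rho_\omega=\rho(\theta^\omega)$. By averaging, we can fix the added rows so that
$$\mathrm E_{\theta^0}\Big[\rho(\theta^0)^2+\frac1p\sum_{\omega\in\mathcal W}\rho_\omega^2+\frac1s\sum_{\omega\in\mathcal W_0}\rho_\omega^2\Big]\le5\epsilon^2.\tag{S8}$$
Since $5\epsilon^2<1$, some outcome $y$ has a minimizer $\eta^\circ$ with $\|\eta^\circ\|\le2$. It satisfies $\|\nabla P(\eta^\circ)\|=\|X^T\{y-\sigma(X\eta^\circ)\}\|\le Cn$.

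For each $\theta\in\Theta_s$, we now choose a non-random point $v$ and a decomposition $\nabla P(v)=\xi'+\zeta'$ such that
$$\begin{gathered}\|v-\theta\|\le C\rho(\theta),\qquad\|\zeta'\|\le Cn\rho(\theta),\qquad\langle\zeta',v-\theta\rangle\le0,\\ \|\xi'\|\le C\sqrt{np},\qquad\|\xi'\|_\infty\le C\sqrt{n\log p}.\end{gathered}\tag{S9}$$

*Case 1: $\rho(\theta)<1/2$.* With probability at least $3/4$, the minimizer exists and lies within $2\rho(\theta)$ of $\theta$. With probability at least $1/2$, the score satisfies the last two bounds. Choose an outcome in both events, let $v$ be its minimizer, and use Eqn (S2).

*Case 2: $\rho(\theta)\ge1/2$.* Let $v$ minimize $P+\frac n2\|\cdot-\theta\|^2$, and put $\xi'=0$ and $\zeta'=n(\theta-v)$. This function is $n$-strongly convex, and its gradient at $\eta^\circ$ has norm at most $Cn$. Hence $\|v-\eta^\circ\|\le C$, which gives Eqn (S9).

Write $v_\omega,\xi_\omega,\zeta_\omega$ for the choices at $\theta^\omega$. If $\omega$ is uniform on $\mathcal W\setminus\mathcal W_0$, then, given $\theta^\omega$, the coordinate of $\omega$ is uniform on the $s$-element support of $\theta^\omega$. Therefore
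$$\mathrm E_{\theta^0}\sum_\omega\langle\zeta_\omega,\omega\rangle^2\le\mathrm E_{\theta^0}\Big[\frac1s\sum_{\omega\notin\mathcal W_0}\|\zeta_\omega\|^2+\sum_{\omega\in\mathcal W_0}\|\zeta_\omega\|^2\Big]\le Cn^2\epsilon^2\Big(\frac ps+s\Big).$$
Since $s\le p/s$, Eqn (S8) and Markov's inequality let us fix $\theta^0$ with
$$\rho(\theta^0)\le C\epsilon,\qquad\sum_\omega\rho_\omega^2\le Cp\epsilon^2,\qquad\tau^2\sum_\omega\langle\zeta_\omega,\omega\rangle^2\le Cp\bar\beta^2.\tag{S10}$$
From now on, $y$ is drawn under $\theta^0$ and is the only source of randomness.

### S.5.2 The rows must cancel the score

Let $U$ be the matrix with $j$th column $(v_{u_j}-v_{-u_j})/(2\tau)$. By Eqns (S7), (S9) and (S10),
$$\|U-I\|_F^2\le Cps\epsilon^2\le Cc_0p.$$
Put $\mathbf b_i=U^T\mathbf e_i$ and $Z_i=\langle\mathbf b_i,\xi\rangle$. Let $\Omega$ be the event that $\hat\theta$ exists and
$$\|\hat\theta-\theta^0\|\le C_1\epsilon,\qquad|Z_i|\le C_1\|\mathbf b_i\|\sqrt{n\log N}\quad\text{for all }i.$$
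Given $\delta\in(0,1/2)$, Markov's inequality and a union bound give $\Pr(\Omega^c)\le\delta$ for $C_1$ large. Here $c_0$ is taken small enough that $C_1\epsilon<1$. A subscript $\Omega$ denotes conditioning on this event.

Let $W$ be the inner product of $\xi$ with a unit vector. By Eqn (S1), $\mathrm EW=0$, $\mathrm EW^2\ge n/K$ and $\mathrm EW^4\le Cn^2$. The Cauchy–Schwarz inequality gives
$$\mathrm{Var}_\Omega W\ge\mathrm EW^2-\sqrt{\delta\,\mathrm EW^4}-4\delta\,\mathrm EW^2.$$
We can thus fix $\delta$, depending only on $K$, so that $\Sigma=\mathrm{Cov}_\Omega(\xi)$ satisfies $cnI\preceq\Sigma\preceq CnI$.

Let $\pi_i=\sigma(\mathbf e_i^T\hat\theta)$ be the fitted probability of row $i$. On $\Omega$, Eqns (S2) and (S7) give
$$\nabla P(\hat\theta)=\sum_iw_i(\pi_i-z_i)\mathbf e_i=\xi+\zeta,\qquad\|\zeta\|\le C\sqrt{c_0np}.$$
In particular, $\mathrm E_\Omega\|\nabla P(\hat\theta)\|\le C\sqrt{np}$. Take the inner product with $U(\xi-\mathrm E_\Omega\xi)$ and average. For small $c_0$,
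$$\begin{aligned}\sum_iw_i\,\mathrm{Cov}_\Omega(\pi_i,Z_i)&=\mathrm{tr}(U\Sigma)+\mathrm E_\Omega\langle\zeta,U(\xi-\mathrm E_\Omega\xi)\rangle\\&\ge\mathrm{tr}\,\Sigma-C\sqrt{c_0}\,np\ \ge\ cnp.\end{aligned}\tag{S11}$$

### S.5.3 Accuracy limits what the rows can do

Put $q_i=\mathrm E_\Omega\pi_i$. Replacing $(\mathbf e_i,z_i)$ by $(-\mathbf e_i,1-z_i)$ changes neither $P$ nor $\Omega$, so we may assume $q_i\le1/2$. Define
$$I_i=\mathrm E_\Omega\mathrm{kl}(\pi_i,q_i),\qquad f_i(\omega)=\mathbf e_i^Tv_\omega-\mathrm{logit}\,q_i,\qquad\beta_\omega=\sum_iw_i\psi_{q_i}(f_i(\omega)).$$
The Bregman divergence $D(v,\hat\theta)=P(v)-P(\hat\theta)-\langle\nabla P(\hat\theta),v-\hat\theta\rangle$ equals $\sum_iw_i\mathrm{kl}(\pi_i,\sigma(\mathbf e_i^Tv))$. For non-random $v$, it follows that
$$\mathrm E_\Omega D(v,\hat\theta)=\sum_iw_i\big\{I_i+\mathrm{kl}(q_i,\sigma(\mathbf e_i^Tv))\big\}.\tag{S12}$$

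First take $v=\mathrm E_\Omega\hat\theta$. Then $P(v)\le\mathrm E_\Omega P(\hat\theta)$ by Jensen's inequality, and $\|v-\hat\theta\|\le C\epsilon$ on $\Omega$. Hence
$$\sum_iw_iI_i\le C\sqrt{np}\,\epsilon.\tag{S13}$$

Next take $v=v_\omega$. By convexity,
$$D(v_\omega,\hat\theta)\le\big\langle\xi_\omega+\zeta_\omega-\nabla P(\hat\theta),\ \tau\omega+(v_\omega-\theta^\omega)+(\theta^0-\hat\theta)\big\rangle.$$
Drop the non-positive term $\langle\zeta_\omega,v_\omega-\theta^\omega\rangle$. Eqns (S9) and (S12), together with $n\epsilon\le\sqrt{np}$, give
$$0\le\beta_\omega\le\tau\big|\langle\xi_\omega+\zeta_\omega-\mathrm E_\Omega\nabla P(\hat\theta),\omega\rangle\big|+C\sqrt{np}\,(\rho_\omega+\epsilon).$$
Square and sum over $\omega$. By Eqns (S7), (S9) and (S10),
$$\sum_\omega\beta_\omega^2\le C\big(pn\log p/s+p\bar\beta^2+np^2\epsilon^2\big)\le Cp\bar\beta^2.$$

Regard $f_i$ as a vector in $\mathbb R^{\mathcal W}$, and split it entrywise as
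$$f_i=a_i-h_i,\qquad a_i=\max(f_i,-1),\qquad h_i=(-1-f_i)_+\ge0.$$
Since $w_i\ge1/m$, we have $\psi_{q_i}(f_i(\omega))\le m\beta_\omega$. This is the only use of the bound on the weights. Lemma S.3 gives
$$\sum_iw_iq_ia_i(\omega)^2\le C(\beta_\omega+m\beta_\omega^2),\qquad\sum_iw_iq_ih_i(\omega)\le C\beta_\omega.$$
Because $\bar\beta\ge c$, we conclude that
$$\sum_iw_iq_i\|a_i\|^2\le Cmp\bar\beta^2,\qquad\Big\|\sum_iw_iq_ih_i\Big\|\le C\sqrt p\,\bar\beta.\tag{S14}$$

The $j$th entry of $\mathbf b_i$ is $\{f_i(u_j)-f_i(-u_j)\}/(2\tau)$, so $\|\mathbf b_i\|\le C\sqrt s\,\|f_i\|$. Call row $i$ *soft* if $\|h_i\|\le5\|a_i\|$, and *hard* otherwise.

### S.5.4 Soft rows

We use the transportation argument of Boucheron et al. (2013, Chapter 4). Conditioning on $\Omega$ at most doubles probabilities, so $Z_i$ remains sub-Gaussian:
$$\log\mathrm E_\Omega\exp\{t(Z_i-\mathrm E_\Omega Z_i)\}\le Ct^2n\|\mathbf b_i\|^2.$$
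The density $\pi_i/q_i$ has relative entropy at most $I_i/q_i$. Indeed, the other part of $I_i$ is the mean of $(1-\pi_i)\log\{(1-\pi_i)/(1-q_i)\}$, which is non-negative by Jensen's inequality. The variational formula for entropy gives, for $t>0$,
$$t\,\mathrm{Cov}_\Omega(\pi_i,Z_i)/q_i\le I_i/q_i+Ct^2n\|\mathbf b_i\|^2.$$
Optimizing over $t$ yields $\mathrm{Cov}_\Omega(\pi_i,Z_i)\le C\|\mathbf b_i\|\sqrt{nq_iI_i}$.

A soft row has $\|\mathbf b_i\|\le C\sqrt s\,\|a_i\|$. By the Cauchy–Schwarz inequality and Eqns (S13) and (S14),
$$\sum_{\text{soft}}w_i\,\mathrm{Cov}_\Omega(\pi_i,Z_i)\le C\sqrt{ns}\,(\sqrt{np}\,\epsilon)^{1/2}\sqrt{mp}\,\bar\beta=Cnp\,(\epsilon^2/r_*)^{3/4}.$$
This is at most $Cc_0^{3/4}np$. For small $c_0$, Eqn (S11) therefore forces
$$\sum_{\text{hard}}w_i\,\mathrm{Cov}_\Omega(\pi_i,Z_i)\ge cnp.\tag{S15}$$

### S.5.5 Hard rows

*Their existence gives the first bound in Eqn (S6).* On $\Omega$, $\mathrm{logit}\,\pi_i$ lies within $C\epsilon\|\mathbf e_i\|$ of $\mathbf e_i^T\theta^0$. By monotonicity, so does $\mathrm{logit}\,q_i$. By Eqns (S9) and (S10), $f_i$ is then within distance $C\sqrt p\,\epsilon\|\mathbf e_i\|$ of the vector $(\tau\mathbf e_i^T\omega)_{\omega\in\mathcal W}$.

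The positive and negative parts of that vector both have norm $\tau\|\mathbf e_i\|$. If $C\sqrt p\,\epsilon\le\tau/2$, then $\|a_i\|\ge\tau\|\mathbf e_i\|/2$ and $\|h_i\|\le3\tau\|\mathbf e_i\|/2$, so every row is soft. This contradicts Eqn (S15). Hence $ps\epsilon^2\ge c$.

*Their total contribution gives the second bound.* Let $\mathcal F\subset\mathbb R^{\mathcal W}$ be the span of the constant vector and the $p$ vectors $((v_\omega)_j)_{\omega\in\mathcal W}$. It has dimension at most $p+1$ and contains every $f_i$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Let $\Pi_{\rm ev}$ be the orthogonal projection onto the even vectors, those with $f(\omega)=f(-\omega)$.

The odd vectors have the orthonormal basis $o_j=(\omega_j/\sqrt2)_{\omega\in\mathcal W}$, $j=1,\dots,p$. Comparing $o_j$ with $((v_\omega-\theta^0)_j/(\sqrt2\,\tau))_{\omega\in\mathcal W}\in\mathcal F$ gives
$$\sum_j\|o_j-\Pi o_j\|^2\le\frac1{2\tau^2}\sum_\omega\|v_\omega-\theta^\omega\|^2\le Cps\epsilon^2.$$
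Thus $T=\Pi\,\Pi_{\rm ev}\Pi$ satisfies
$$\mathrm{tr}\,T=\dim\mathcal F-\sum_j\|\Pi o_j\|^2\le1+Cps\epsilon^2\le Cps\epsilon^2.$$

Since $h_i\ge0$, we have $\|\Pi_{\rm ev}h_i\|\ge\|h_i\|/\sqrt2$. For a hard row, $\|h_i-\Pi h_i\|\le\|h_i+f_i\|=\|a_i\|\le\|h_i\|/5$. Therefore
$$h_i^TTh_i=\|\Pi_{\rm ev}\Pi h_i\|^2\ge\|h_i\|^2/4.$$
Apply Lemma S.4 to the vectors $w_iq_ih_i$ of the hard rows. Omitting the soft rows can only decrease the norm of the non-negative sum in Eqn (S14), so
$$\sum_{\text{hard}}w_iq_i\|h_i\|\le C\sqrt{ps\epsilon^2}\,\sqrt p\,\bar\beta=Cnp\,\epsilon^2/\sqrt s.$$

Finally, $\pi_i\ge0$ and the definition of $\Omega$ give $\mathrm{Cov}_\Omega(\pi_i,Z_i)\le Cq_i\|\mathbf b_i\|\sqrt{n\log N}$. A hard row has $\|\mathbf b_i\|\le C\sqrt s\,\|h_i\|$. Eqn (S15) now yields
$$cnp\le Cnp\,\epsilon^2\sqrt{n\log N}.$$
This proves Eqn (S6), and with Eqn (S5) it proves the theorem. ∎

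## S.6 Proof of Theorem 2

For part 1, the lower bound follows from Theorem 1 with $s=1$, because $\Theta_1\subset\Theta_s$ and $p\le n$. If $N\ge p^{2s+6}$, the upper bound is the better of Propositions 1 and 2. If $N<p^{2s+6}$, then $p^{2/3}\log N\le Csn$, so $p^{1/3}/n\le C\sqrt{s/(n\log N)}$ and Proposition 1 suffices.

For part 2, the assumptions give $s^{2/3}p^{1/3}/n\le n^{-2/3}\le(n\log N)^{-1/2}$. The minimum in Theorem 1 is therefore its first term, which Proposition 1 matches. ∎
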